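# Sampling Through the Noise: Body-specific Thresholds in Approximately Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximately convex optimization, we minimize a convex function over a body $K\subset\mathbb R^d$ from values that an adversary has shifted by at most $\Delta$. Risteski and Li found the largest noise that polynomially many queries can tolerate on well-conditioned bodies: it is $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, up to logarithms. They left open (1) which parameter of the body governs this threshold, and (2) what the threshold is for arbitrary bodies.

We study the first question with the regularized exponential mechanism, whose adaptivity to low rank was observed in private optimization. Recentering it repeatedly tolerates noise $\tilde\Omega(\epsilon/D)$, where $D$ is an explicit function of the Kolmogorov widths of the body and of the gradients. A matching lower bound determines the threshold of every ellipsoid. If queries may leave the body, it determines the threshold of every type-2 body. For the second question, we show that the worst-case threshold is $\tilde\Theta(\epsilon/d)$ whenever $\epsilon\lesssim 1/\log d$, and that the simplex attains it.

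## 1 Introduction

Objectives in learning are often evaluated through a finite sample, a simulator or a misspecified model. Such errors do not average out when a query is repeated. The standard abstraction is a convex function $f$ and a fixed Borel oracle $\tilde f$ with
$$|\tilde f(x)-f(x)|\le\Delta\quad\text{for all }x.$$
An algorithm queries $\tilde f$ and returns a point $\hat x$, whose *excess loss* is $f(\hat x)-\min_K f$. The *threshold* is the largest $\Delta$ at which $\mathrm{poly}(d,1/\epsilon)$ queries give excess loss $\epsilon$.

Simulated annealing tolerates noise of order $\epsilon/d$ on general bodies [BLNR15]. For 1-Lipschitz functions on well-conditioned bodies of unit diameter, such as a ball, the threshold is
$$\tilde\Theta\big(\max\{\epsilon^2/\sqrt d,\ \epsilon/d\}\big)\tag{1}$$
by [RL16]. Both expressions vanish as $d$ grows, however thin the body or simple the function.

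### 1.1 Domains and widths

Throughout, $K$ is a known convex body containing $0$, and $|\cdot|$ is the Euclidean norm. We consider two access models. The first is that of [RL16].

**Assumption 1.1 (Constrained domain).** The function $f$ is defined on $K$. Queries and output lie in $K$.

**Assumption 1.2 (Unconstrained domain).** The function $f$ is defined on $\mathbb R^d$. Queries and output are arbitrary, and the benchmark is still $\min_Kf$.

The *Kolmogorov widths* of a bounded set $X$ are
$$w_j(X)=\min_{\dim V<j}\ \sup_{x\in X}\mathrm{dist}(x,V),$$
where $V$ ranges over linear subspaces. We write $R_j=w_j(K)$. For a centered ellipsoid, $R_1\ge\dots\ge R_d$ are the semi-axes.

**Assumption 1.3 (Restricted Lipschitz continuity [LLH+22]).** The set $\Gamma$ of subgradients of $f$ at interior points of its domain satisfies $w_j(\Gamma)\le G_j$, where $G=G_1\ge\dots\ge G_d$.

The algorithm does not know the subspaces in this assumption. The *full-rank* case $G_j\equiv G$ is ordinary Lipschitz continuity. We always take $\epsilon\le GR_1$, since otherwise $0$ is a solution.

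### 1.2 Motivations

Formula (1) cannot describe every body: a segment is easy in any dimension. Risteski and Li [RL16] conclude with the following two problems.

> **Question 1:** *Which parameter of the body determines its threshold?*

Their algorithm smooths $\tilde f$ over a small ball, and it needs a condition on the boundary of $K$ to keep that ball inside.

> **Question 2:** *What is the threshold for arbitrary bodies? In particular, does (1) still hold?*

Our starting point comes from differential privacy. Lee, Liu and Lu [LLL21] studied sampling from a Gibbs measure with a Gaussian regularizer. Their idea is to charge a few directions by their number, and all other directions by their restricted Lipschitz constant. This applies to Question 1 because rounding a thin body turns every Lipschitz function into one with nearly low-rank gradients.

### 1.3 Our contributions

**Question 1:** We identify the parameter
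$$D=\max_{j:\ GR_j\ge\epsilon}\ \min\Big\{j,\ \frac{\sqrt j\,G_jR_j}{\epsilon}\Big\}\in[1,d].\tag{2}$$
Up to logarithmic factors in the noise and the accuracy, the threshold is $\epsilon/D$ in two settings:

- every ellipsoid, in the constrained model with full-rank gradients;
- every type-2 body and every sequence $(G_j)$, in the unconstrained model.

The second class includes all linear images of $\ell_p$ balls with $p\ge2$, and all symmetric polytopes with polynomially many facets. The algorithm for that setting works on every body.

For the unit ball, (2) gives back (1). For the ellipsoid with $R_j=1/j$, $G_j\equiv1$ and $d\ge1/\epsilon$, the threshold is $\tilde\Theta(\epsilon^{5/3})$. Even after the short axes are discarded, (1) gives only $\epsilon^2$. For the unit ball with $G_j=j^{-\alpha}$ and $\alpha\ge1/2$, we have $D\le\epsilon^{-2/(1+2\alpha)}$ in every dimension.

**Question 2:** Formula (1) fails. On the simplex, noise $\tilde O(\epsilon/d)$ defeats every polynomial-query algorithm once $\epsilon\lesssim1/\log d$. Annealing is therefore optimal for arbitrary bodies in this range. This also separates the two access models for full-rank gradients. In private ERM there is no such separation [LLL21].

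| Article | Body | Constrained? | Gradients | Tolerable noise | Intolerable noise |
|---|---|---|---|---|---|
| [BLNR15] | general | yes | full rank | $\epsilon/d$ | N/A |
| [RL16] | well-conditioned | yes | full rank | (1) | (1) |
| Ours | each ellipsoid | yes | full rank | $\epsilon/D$ | $\epsilon/D$ |
| Ours | each body | no | any $(G_j)$ | $\epsilon/D$ | $\epsilon/D$ if type 2 |
| Ours | simplex | yes | full or logarithmic rank | see first row | $\epsilon/d$ |

*Table 1: Noise levels for polynomially many queries, without logarithmic factors.*

### 1.4 Related work

Sampling from nearly log-concave densities goes back to [AK91]. Lower bounds for erroneous value oracles appear in [SV15, RL16], and [PPTG23] treats further function classes. Smoothing methods that tolerate noise of order $\epsilon^2/\sqrt d$ are developed in [DTTG22, KGDD23]. Random embeddings remove the ambient dimension for functions of exactly low rank [WHZ+16].

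Several of our tools are known. Moving to the mean of a localized Gibbs measure is the update of Entropy-SGD [CCS+17] and of the Hamilton–Jacobi proximal operator [OHF23]. Our inner sampler is the proximal sampler [LST21, CCSW22]. The dyadic decomposition of the gradients follows [LLH+22], and gauge-based extensions are used in bandit optimization [FHLM24]. The semidefinite relaxation of widths is from [VVYZ07]. Widths also govern Gaussian mean estimation over quadratically convex and type-2 bodies [DLM90, Ney25].

## 2 Width-dependent upper bound via repeated sampling

Let $\Lambda=\log(3dGR_1/\epsilon)$.

**Theorem 2.1.** *Suppose that*
$$\Delta\le\frac{\epsilon}{300\,D\Lambda^{3/2}}.$$
*In each of the following cases, $\mathrm{poly}(d,GR_1/\epsilon)$ queries give excess loss at most $13\epsilon$ with probability at least $0.9$.*

*(a) The domain is unconstrained, and $K$ and $(G_j)$ are arbitrary.*

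*(b) $G_j\equiv G$, the body $K$ is arbitrary, and $f$ is defined and may be queried within distance $2\epsilon/G$ of $K$. The output lies in $K$.*

*(c) $G_j\equiv G$, the domain is constrained, and $K$ is a centered ellipsoid.*

The number of real arithmetic operations is also polynomial, given the subspaces defining $R_j$ and routines for gauges and projections. In every case we change variables and run the following algorithm.

> **Algorithm 1: The Recentered Exponential Mechanism**
>
> **Inputs:** an oracle $\tilde\phi$ on $\mathbb R^d$, and parameters $\epsilon>0$, $L\ge1$.
>
> Set $\eta=L/\epsilon$, $N=\lceil L\rceil$, $n=1000dN$ and $y_0=0$.
>
> For $t=0,\dots,N$:
> 1. Draw $n$ independent samples with density proportional to $\exp(-\eta\tilde\phi(z)-|z-y_t|^2/2)$.
> 2. Let $y_{t+1}$ be the projection of their average onto $\{|y|\le L\}$.
>
> **Output:** the sample with the smallest value of $\tilde\phi$.

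The usual analysis of a single draw pays the squared distance from the center to the optimum. Recentering pays only the distance. The reason is that bounded noise moves the mean of each Gibbs measure by $O(1)$, whatever the dimension.

**Lemma 2.2.** *Let $\phi$ be convex and Lipschitz on $\mathbb R^d$, with $|\tilde\phi-\phi|\le\epsilon/(4L)$. Suppose that some $u\in\mathbb R^d$ and $a\in\mathbb R$ satisfy*
$$|u|\le L,\qquad \Pr_{\xi\sim\mathcal N(0,I)}[\phi(u+\xi)\le a]\ge e^{-L}.$$
*Then, with probability at least $0.95$, Algorithm 1 outputs $z$ with $\phi(z)\le a+8\epsilon$.*

The densities in Algorithm 1 need not be log-concave or continuous, but they can be sampled efficiently.

**Lemma 2.3.** *Let $|V-V_0|\le1/4$, where $V_0$ is convex and $B$-Lipschitz with $B\ge1$. For any $y$, one can sample the density proportional to $\exp(-V(z)-|z-y|^2/2)$ within total variation distance $\delta$, using $\mathrm{poly}(d,B,\log(1/\delta))$ values of $V$.*

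It remains to verify the probability condition of Lemma 2.2. Here we use the split of [LLL21]. Define $\bar R_j=R_j$ if $GR_j\ge\epsilon$, and $\bar R_j=0$ otherwise. Set $G_j=\bar R_j=0$ for $j>d$. Call a positive semidefinite matrix $A$ *adapted* if $\|A\|\le R_1$ and, for every power of two $j$, at most $2j$ eigenvalues of $A$ exceed $\bar R_j$.

**Lemma 2.4.** *If $A$ is adapted and $w_j(\Gamma)\le G_j$ for all $j$, then*
$$\Pr_{\xi\sim\mathcal N(0,I)}\Big[\sup_{g\in\Gamma}\langle g,A\xi\rangle\le9\epsilon D\Lambda\Big]\ge e^{-7D\Lambda}.$$

These lemmas give part (a). For the other parts we extend $f$ to the whole space. The norm-preserving extension used in [LLL21] is unsuitable, because evaluating it is itself a minimization over $K$. We use an extension that costs one query. Its Lipschitz constant is large, but that constant affects only Lemma 2.3, and not the tolerable noise.

**Lemma 2.5.** *Let $K'$ be a convex body lying between the centered balls of radii $r$ and $R$. Let $f$ be convex and $G$-Lipschitz on $K'$, and suppose $\Delta\le\epsilon\le GR$. There are a convex, $8G^2R^2/(\epsilon r)$-Lipschitz function $F$ on the whole space and an explicit map $\rho$ into $K'$ such that*
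$$F\le f+\epsilon\ \text{ on }K',\qquad f\circ\rho\le F\ \text{ everywhere}.$$
*After one initial query, each query in $K'$ evaluates a fixed $\Delta$-accurate oracle for $F$ at a point of our choice.*

Near the tip of a thin ellipsoid there is little room for perturbations. In the cramped directions, however, the optimum is confined in the same proportion. One scalar guess reveals that proportion.

**Lemma 2.6.** *Let $K=\{x:\sum_jx_j^2/R_j^2\le1\}$, $A=\mathrm{diag}(\bar R_j)$ and $H=\mathrm{range}(A)$. There is a list of $O(\Lambda)$ diagonal matrices $0\prec T\preceq I$ with the following property. For every $x^*\in K$, there are a listed $T$ and a vector $w$ with $|w|\le\sqrt3$ such that $x^\circ=TAw$ satisfies*
$$|x^\circ-x^*|\le\epsilon/G,\qquad x^\circ+Tp\in K\ \text{ for all }p\in H\text{ with }|p|\le\epsilon/(4G).$$

The proofs are in Appendix C.

## 3 Lower bounds for individual bodies

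### 3.1 Matching lower bound for type-2 bodies

Let $K$ be symmetric, with norm $\|\cdot\|_K$. Its *type-2 constant* is the least $\kappa\ge1$ such that
$$\mathbb E\Big\|\sum_i\xi_ix_i\Big\|_K^2\le\kappa^2\sum_i\|x_i\|_K^2$$
for all finite families $(x_i)$, where the $\xi_i$ are independent standard Gaussians. Ellipsoids have $\kappa=1$. The other examples in Section 1.3 have $\kappa=O(\sqrt{\log d})$. We call $K$ a *type-2 body* when $\kappa$ is polylogarithmic in $d$.

**Theorem 3.1.** *Let $K$ have type-2 constant $\kappa$. Let $\ell=\log(20(Q+1))$, and suppose $D>768\ell$. For every randomized algorithm with $Q$ queries, in either access model, there are a function satisfying Assumption 1.3 and an oracle with*
$$\Delta\le 8\epsilon\ell/D$$
*on which the excess loss exceeds $\epsilon/(96\kappa)$ with probability at least $0.8$.*

If $D\le768\ell$, Theorem 2.1 already tolerates noise $\tilde\Omega(\epsilon)$, and noise $\epsilon$ is too much. Indeed, take a unit vector $e$ with $R_1e\in K$. The two functions $\epsilon|\langle e,x\rangle/R_1\pm1|$ share an $\epsilon$-accurate oracle, and no point has excess loss below $\epsilon$ for both.

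**Motivation and main idea.** As in [SV15, RL16], we hide a descent direction in a cone that queries rarely hit. We take the maximum of a gentle linear function and a mask. Outside the cone the mask is exactly radial, so distant queries reveal nothing and nearby ones reveal little. The following lemma supplies a hidden direction that is long and well spread.

**Lemma 3.2.** *For every $j\le d$ there is a covariance matrix $C$ with*
$$C\preceq(R_j^2/j)I,\qquad \operatorname{tr}C=R_j^2/2,\qquad \mathbb E_{z\sim\mathcal N(0,C)}\|z\|_K^2\le\kappa^2.$$

### 3.2 Improved lower bound for arbitrary bodies

**Theorem 3.3.** *Let $K=\{x\ge0:\sum_ix_i\le1\}$, with constrained access. Let $m=\lceil\log(10(Q+1))\rceil$, and suppose $d\ge6m$ and $\epsilon\le1/(2m)$. For every randomized algorithm with $Q$ queries, there are a convex 1-Lipschitz function and an oracle with*
$$\Delta\le6\epsilon m/d$$
*on which the excess loss exceeds $\epsilon$ with probability at least $0.9$. The gradients of this function span at most $m$ dimensions.*

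The hard function decreases appreciably only when $m$ hidden coordinates are all large, and a point of the simplex has few large coordinates.

Together with [BLNR15], this answers Question 2. It also corrects an unproved remark in [RL16] that the simplex is an easy case. The simplex has $R_j\le1$, so Theorem 2.1(b) restores tolerance (1) as soon as queries may step $2\epsilon$ outside it. With unconstrained access, functions of rank $m$ have $D\le m$.

The proofs are in Appendix D.

## A Conclusion and limitation

We determined the worst-case threshold over arbitrary bodies for $\epsilon\lesssim1/\log d$. We also determined the individual threshold of every ellipsoid and, with outside queries, of every type-2 body.

We do not have a formula for every individual body. In the constrained model, Theorem 3.3 shows that (2) does not extend to all bodies. In the unconstrained model, our lower bound weakens when $\kappa$ is large, as for the $\ell_1$ ball. The algorithm needs a fixed oracle, as in [BLNR15], and we have not optimized the degree of its query complexity.

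## B Preliminary

We use four standard facts.

**(F1)** [BL76] Suppose a density is proportional to $e^{-U}$, with $U-\alpha|x|^2/2$ convex and $\alpha>0$. Then $\operatorname{Var}\psi\le\alpha^{-1}\mathbb E|\nabla\psi|^2$ for smooth $\psi$. In particular, its covariance is at most $I/\alpha$.

**(F2)** (Gaussian concentration.) If $X$ is a $B$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2B^2/2}$ for all real $s$. Hence $\Pr[X>\mathbb EX+t]\le e^{-t^2/(2B^2)}$.

**(F3)** [Bal97] If $\theta$ is uniform on the unit sphere of $\mathbb R^j$ and $|w|\le1$, then $\Pr[|\langle\theta,w\rangle|>\tau]\le2e^{-j\tau^2/2}$.

**(F4)** (Chevet's inequality [Ver18].) A matrix $W$ with $j$ independent $\mathcal N(0,C)$ columns satisfies $\mathbb E\|W\|\le\sqrt{\operatorname{tr}C}+\sqrt{j\|C\|}$.

## C Omitted proofs for Section 2

### C.1 Proof of Lemma 2.2

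Let $\pi_y\propto\exp(-\eta\phi(z)-|z-y|^2/2)$, with mean $\mu(y)$. Define $\tilde\pi_y$ in the same way from $\tilde\phi$. Put
$$\Phi(y)=-\log\mathbb E\,e^{-\eta\phi(y+\xi)}.$$
Differentiation gives $\nabla\Phi(y)=y-\mu(y)$ and $\nabla^2\Phi(y)=I-\operatorname{Cov}(\pi_y)$. By (F1), $\Phi$ is convex and 1-smooth. The hypothesis gives $\Phi(u)\le\eta a+L$.

*Error in the mean.* Since $\eta|\tilde\phi-\phi|\le1/4$, the ratio $q=d\tilde\pi_y/d\pi_y$ lies in $[e^{-1/2},e^{1/2}]$. For any unit vector $w$, (F1) gives
$$\big|\mathbb E_{\tilde\pi_y}\langle w,z-\mu(y)\rangle\big|=\big|\mathbb E_{\pi_y}(q-1)\langle w,z-\mu(y)\rangle\big|\le e^{1/2}-1<0.65.$$
Also $\operatorname{tr}\operatorname{Cov}(\tilde\pi_y)\le e^{1/2}d$. Let $\hat\mu_t$ be the average in round $t$. By Markov's inequality, it is more than $0.35$ from its conditional mean with probability at most $e^{1/2}d/(0.35^2n)<0.014/N$. So with probability at least $0.986$,
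$$|\hat\mu_t-\mu(y_t)|\le1\quad\text{for all }t<N.$$

*Descent.* Assume this event. Smoothness and convexity give
$$\Phi(y_{t+1})-\Phi(u)\le\langle y_t-\mu(y_t),\,y_{t+1}-u\rangle+\tfrac12|y_{t+1}-y_t|^2.$$
Write
$$y_t-\mu(y_t)=(y_t-y_{t+1})+(y_{t+1}-\hat\mu_t)+(\hat\mu_t-\mu(y_t)).$$
The second part contributes at most $0$ to the inner product, by the projection property. The third contributes at most $2L$. Therefore
$$\Phi(y_{t+1})-\Phi(u)\le\tfrac12|y_t-u|^2-\tfrac12|y_{t+1}-u|^2+2L.$$
Summing over $t<N$ shows that some $t\in\{1,\dots,N\}$ has
$$\Phi(y_t)\le\Phi(u)+\frac{L^2}{2N}+2L\le\eta a+3.5L.$$

*Output.* Consider the first such $t$, which is a stopping time. We have $\mathbb E_{\pi_y}e^{\eta\phi}=e^{\Phi(y)}$. Hence the first sample of round $t$ violates $\eta\phi\le\Phi(y_t)+4$ with probability at most $e^{1/2-4}<0.031$. Selecting by $\tilde\phi$ loses at most $\epsilon/(2L)$. With probability at least $0.95$, the output thus satisfies
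$$\phi\le a+3.5\epsilon+4\epsilon/L+\epsilon/(2L)\le a+8\epsilon.\qquad\square$$

### C.2 Proof of Lemma 2.3

Let $\nu$ be the target, and let $\nu_0$ be the same density with $V_0$ in place of $V$. For $h\le1$, put $Y=X+\sqrt h\,\xi$. One step of the chain draws $Y$ given $X$, and then redraws $X$ from its conditional law given $Y$ under $X\sim\nu$.

*Spectral gap.* First take $X\sim\nu_0$. For bounded $\psi$, let $\bar\psi(Y)=\mathbb E[\psi(X)\mid Y]$. Then $\nabla\bar\psi=\operatorname{Cov}(\psi,X\mid Y)/h$. The conditional law is $(1+1/h)$-strongly log-concave, so (F1) gives
$$|\nabla\bar\psi|^2\le\frac{\operatorname{Var}(\psi\mid Y)}{h(1+h)}.$$
Applying (F1) to $\xi$ and to $X$ in turn gives $\operatorname{Var}\bar\psi(Y)\le(1+h)\mathbb E|\nabla\bar\psi|^2$. The law of total variance then yields
$$\operatorname{Var}\psi\le(1+1/h)\,\mathbb E\operatorname{Var}(\psi\mid Y).$$

Both $\operatorname{Var}\psi$ and $\mathbb E\operatorname{Var}(\psi\mid Y)$ are infima of mean squared errors. Replacing $\nu_0$ by $\nu$ therefore changes each by a factor of at most $e^{1/2}$. The transition operator is self-adjoint and positive semidefinite, with Dirichlet form $\mathbb E\operatorname{Var}(\psi\mid Y)$. Its spectral gap is thus at least $h/(2e)$.

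Start from $\mathcal N(y,I)$. By (F2), the initial divergence satisfies
$$1+\chi^2=\mathbb Ee^{V(y+\xi)}\,\mathbb Ee^{-V(y+\xi)}\le e^{B^2+1/2}.$$
So $O((B^2+\log(1/\delta))/h)$ steps give distance $\delta/2$.

*One step.* The conditional law is $\mathcal N(c,s^2I)$ reweighted by $e^{-V}$, where $c=(hy+Y)/(1+h)$ and $s^2=h/(1+h)$. Propose $x\sim\mathcal N(c,s^2I)$, and accept with probability $\min\{1,e^{V(c)-V(x)-2}\}$.

Take $h=B^{-2}(\sqrt d+r)^{-2}$ with $r\ge2$. By (F2), the event $|x-c|\le1/B$ has probability at least $1-e^{-r^2/2}$. On this event the exponential lies in $[e^{-4},1]$. The mass removed by the minimum is at most
$$\mathbb E\big[e^{B|x-c|}\mathbf 1\{|x-c|>1/B\}\big]=O(e^{-r^2/4}),$$
by Cauchy–Schwarz and (F2). Stopping after $\lceil r^2\rceil$ proposals therefore implements a step with error $O(e^{-c_0r^2})$, for an absolute constant $c_0>0$. Taking $r^2$ to be a large constant multiple of $\log(2dB/\delta)$ makes these errors sum to at most $\delta/2$. $\square$

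### C.3 Proof of Lemma 2.4

All indices $j$ below are powers of two. Let $F_j$ be a subspace of dimension less than $j$ such that every $g\in\Gamma$ is within $G_j$ of it. Let $U_j$ be spanned by the eigenvectors of $A$ with eigenvalue above $\bar R_j$.

Write $g\in\Gamma$ as $g'+g''$, with $g'\in F_j$ and $|g''|\le G_j$. Then $Ag''$ is within $G_j\bar R_j$ of $U_j$. So $Ag$ is within $G_j\bar R_j$ of $E'_j=AF_j+U_j$, which has dimension at most $3j$.

Let $k\le2D$ be the least power of two larger than $D$. For $j\ge k$, definition (2) gives
$$G_j\bar R_j\le\epsilon D/\sqrt j.$$
Put $E_j=E'_k+E'_{2k}+\dots+E'_j$. Let $\xi_0$ be the projection of $\xi$ onto $E_k$, and let $\xi_j$ be its projection onto $E_{2j}\cap E_j^\perp$. These vectors are independent, and $\xi_j$ has dimension at most $6j$. Since $Ag\in E_j$ for $j>d$,
$$\sup_{g\in\Gamma}\langle Ag,\xi\rangle\le GR_1|\xi_0|+\sum_{k\le j\le d}\frac{\epsilon D}{\sqrt j}|\xi_j|.$$

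The sum has expectation at most $\sqrt6\,\epsilon D\log_2d\le4\epsilon D\Lambda$. So it is at most $8\epsilon D\Lambda$ with probability at least $1/2$.

The vector $\xi_0$ has at most $\min\{6D,d\}$ coordinates. Let $s=\epsilon/(GR_1\sqrt d)\le1$. Each coordinate lies in $[-s,s]$ with probability at least $s/3\ge e^{-\Lambda}$. So $GR_1|\xi_0|\le\epsilon$ with probability at least $e^{-6D\Lambda}$. Independence and $D\Lambda\ge1$ finish the proof. $\square$

### C.4 Proof of Lemma 2.5

Let $\|\cdot\|$ be the gauge of $K'$, and let $\tau=\epsilon/(GR)$. On $K'$ we have $|f-\tilde f(0)|\le2GR$. Define
$$\rho(x)=\frac{x}{\max\{1+\tau,\|x\|\}},\qquad P(x)=\tilde f(0)-2GR+\frac{8GR}{\tau}(\|x\|-1),$$
and set $F=\max\{f\circ\rho,P\}$.

On the open set $\{\|x\|<1+\tau\}$, the map $\rho$ is linear, so $F$ is a maximum of convex functions. On the open set $\{\|x\|>1+\tau/2\}$, we have $P\ge\max_{K'}f$, so $F=P$. Thus $F$ is locally convex, and hence convex. The gauge is $1/r$-Lipschitz, which gives the stated Lipschitz constant.

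For $x\in K'$ we have $P(x)\le\min_{K'}f$. Therefore $F(x)=f(x/(1+\tau))\le f(x)+\epsilon$. The oracle is $\max\{\tilde f\circ\rho,P\}$. $\square$

### C.5 Proof of Lemma 2.6

Let $\delta=\epsilon/G$ and $\lambda_j=\min\{1,\delta/R_j\}$. For each power of two $S\in(\lambda_1/2,1]$, list the matrix with diagonal entries
$$T_j=\min\{1,\sqrt{S/\lambda_j}\}.$$

Given $x^*$, put $x^\circ_j=(1-\lambda_j)x^*_j$ and $z_j=x_j^\circ/R_j$. Then $x^\circ=Az$. Since $\lambda_jR_j\le\delta$, we have $|x^\circ-x^*|\le\delta$.

The slack $s=1-|z|^2$ is at least $1-(1-\lambda_1)^2\ge\lambda_1$. Since $(1+\lambda_j)(1-\lambda_j)^2\le1$, it is also at least $\sum_j\lambda_jz_j^2$. Choose $S$ with $S\le s<2S$. Then
$$|z|^2\le1-S,\qquad\sum_j\lambda_jz_j^2\le2S.$$
The vector $w=T^{-1}z$ satisfies $x^\circ=TAw$ and $|w|^2\le|z|^2+\sum_j\lambda_jz_j^2/S\le3$.

Now take $p\in H$ with $|p|\le\delta/4$. Put $\zeta_j=T_jp_j/R_j=T_j\lambda_jp_j/\delta$. Since $T_j^2\lambda_j\le S$, we get $|\zeta|^2\le\sum_j\zeta_j^2/\lambda_j\le S/16$. By Cauchy–Schwarz,
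$$|z+\zeta|^2\le1-S+2\sqrt{2S}\sqrt{S/16}+S/16\le1.$$
Hence $x^\circ+Tp\in K$. $\square$

### C.6 Proof of Theorem 2.1

Let $x^*$ minimize $f$ over $K$. Set $L=75D\Lambda^{3/2}$, so that $\Delta\le\epsilon/(4L)$.

**Part (a).** For powers of two $j$, let $V_j$ attain the width $R_j$, and put $U_j=V_1+V_2+V_4+\dots+V_j$. Then $U_1=\{0\}$ and $\dim U_j<2j$. Let $A$ act as the scalar $\bar R_j$ on $U_{2j}\cap U_j^\perp$. This matrix is adapted.

Let $J$ be the first power of two with $\bar R_J=0$, and let $x^\circ$ be the projection of $x^*$ onto $U_J$. Then $|x^\circ-x^*|\le\epsilon/G$. For $j<J$, the component of $x^\circ$ in $U_{2j}\cap U_j^\perp$ has norm at most $R_j$. So $x^\circ=Aw$ for some $w$ with $|w|^2\le\log_2(2d)\le2\Lambda$.

Set $\sigma=1/(9D\Lambda)$, $\phi(z)=f(\sigma Az)$ and $u=w/\sigma$. Then $|u|\le L$. By convexity and Lemma 2.4, with probability at least $e^{-L}$,
$$\phi(u+\xi)\le f(x^\circ)+\sigma\sup_{g\in\Gamma}\langle g,A\xi\rangle\le f(x^*)+2\epsilon.$$
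Lemma 2.2 returns $z$ such that $\sigma Az$ has excess loss at most $10\epsilon$.

**Part (b).** Let $K'$ be the $2\epsilon/G$-neighborhood of $K$, and take $F,\rho$ from Lemma 2.5. Keep $A,\sigma,u$ from part (a), and set $\phi(z)=F(\sigma Az)$.

Apply Lemma 2.4 with $\Gamma$ the ball of radius $G$. With probability at least $e^{-L}$ we have $|\sigma A\xi|\le\epsilon/G$. The point $x^\circ+\sigma A\xi$ is then within $2\epsilon/G$ of $x^*$, so it lies in $K'$ and $\phi(u+\xi)\le f(x^*)+3\epsilon$.

By Lemma 2.2, the point $\rho(\sigma Az)$ has excess loss at most $11\epsilon$. Projecting it onto $K$ adds at most $2\epsilon$.

**Part (c).** Use $A$ and $H$ from Lemma 2.6. Apply Lemma 2.5 to $K\cap H$ inside $H$, where this section contains the ball of radius $\epsilon/G$. Set $\sigma=1/(36D\Lambda)$. For each listed $T$, run Algorithm 1 on $\phi(z)=F(\sigma TAz)$.

For the matrix $T$ associated with $x^*$, the vector $u=w/\sigma$ has norm at most $L$. By Lemma 2.4, $|\sigma A\xi|\le\epsilon/(4G)$ with probability at least $e^{-L}$. On that event $x^\circ+\sigma TA\xi\in K$, and
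$$\phi(u+\xi)\le f(x^*)+\tfrac54\epsilon+\epsilon.$$
This run therefore gives a point $\rho(\sigma TAz)\in K$ with excess loss at most $10.25\epsilon$. Choosing among the runs by $\tilde f$ adds at most $2\Delta\le\epsilon$.

**Oracle complexity.** In each case, both $L$ and the Lipschitz constant of $\eta\phi$ are $\mathrm{poly}(d,GR_1/\epsilon)$. Draw each sample by Lemma 2.3, with $\delta=0.05/(n(N+1))$. This lowers the success probability from $0.95$ to at worst $0.9$. $\square$

## D Omitted proofs for Section 3

### D.1 Proof of Lemma 3.2

Let $\mathcal X=\{X:0\preceq X\preceq I,\ \operatorname{tr}X\le j/2\}$. Each $X\in\mathcal X$ has fewer than $j$ eigenvalues above $1/2$. If $V$ is the span of the corresponding eigenvectors, then $x^\top(I-X)x\ge\mathrm{dist}(x,V)^2/2$. Hence
$$\min_{X\in\mathcal X}\max_{x\in K}x^\top(I-X)x\ge R_j^2/2.$$
By the minimax theorem, there is a finite convex combination $C_0=\sum_ip_ix_ix_i^\top$, with $x_i\in K$, such that $\operatorname{tr}(C_0(I-X))\ge R_j^2/2$ for all $X\in\mathcal X$.

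Cap the eigenvalues of $C_0$ at $R_j^2/j$. If at least $j/2$ of them were above the cap, the resulting trace is at least $R_j^2/2$. Otherwise the projection onto their eigenvectors belongs to $\mathcal X$, and the unchanged eigenvalues sum to at least $R_j^2/2$. Scale the capped matrix down to trace exactly $R_j^2/2$, and call it $C$.

Since $C\preceq C_0$, Jensen's inequality and the type-2 inequality give
$$\mathbb E_{z\sim\mathcal N(0,C)}\|z\|_K^2\le\mathbb E\Big\|\sum_i\xi_i\sqrt{p_i}\,x_i\Big\|_K^2\le\kappa^2.\qquad\square$$

### D.2 Proof of Theorem 3.1

Let $j$ attain the maximum in (2), and write $R=R_j$. Then
$$j\ge D,\qquad \sqrt j\,G_jR\ge\epsilon D,\qquad GR\ge\epsilon.$$

*The hidden vector.* Take $C$ from Lemma 3.2. Let $W$ have $j$ independent $\mathcal N(0,C)$ columns. Let $\theta$ be an independent uniform unit vector in $\mathbb R^j$, and put $z=W\theta$. Then $z\sim\mathcal N(0,C)$. Consider the events
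$$\|W\|\le3R,\qquad|z|^2\ge R^2/4,\qquad\|z\|_K\le4\kappa.\tag{3}$$
The first fails with probability at most $e^{-j/2}$, by (F4) and (F2). The second fails with probability at most $16/j$, because $\operatorname{Var}|z|^2=2\operatorname{tr}C^2\le R^4/j$. The third fails with probability at most $1/16$.

*The function.* Let $V$ be the range of $W$, let $\Pi$ be the projection onto $V$, and put $v=z/(3R)$. Set
$$\tau=\sqrt{2\ell/j},\qquad\alpha=\frac\epsilon R,\qquad b=\frac{\epsilon}{24\kappa},\qquad\gamma=\min\Big\{G_j,\frac{\alpha}{48\tau}\Big\}.$$
These choices give
$$\frac{\alpha\tau}{\gamma}=\max\Big\{\frac{\epsilon\tau}{G_jR},\,48\tau^2\Big\}\le\frac{96\ell}{D}<\frac18.\tag{4}$$
Define the mask and the objective by
$$M(x)=\max\{\langle a,x\rangle:a\in V,\ |a|\le1,\ |\langle a,v\rangle|\le\tau\},$$
$$f(x)=\max\{-\alpha\langle v,x\rangle,\ \gamma M(x)-b\}.$$

The function $f$ is convex. Under (3), $|v|\le1$. Its subgradients then have norm at most $G$, lie within $\gamma\le G_j$ of the line through $v$, and belong to $V$. Since $\dim V\le j$, Assumption 1.3 holds.

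Also under (3), the point $x^\circ=z/(4\kappa)$ lies in $K$. It satisfies
$$\alpha\langle v,x^\circ\rangle\ge\frac{\epsilon}{48\kappa}=\frac b2,\qquad\gamma M(x^\circ)\le\frac{3R\gamma\tau}{4\kappa}\le\frac b2.$$
Thus $\min_Kf\le-b/2$.

*The oracle.* Let $f_0(x)=\max\{0,\gamma|\Pi x|-b\}$, which does not depend on $\theta$. Call $x$ *typical* if $|\langle v,x\rangle|\le\tau|\Pi x|$. For typical $x$ we have $M(x)=|\Pi x|$, and there are two cases.

If $|\Pi x|\ge2b/\gamma$, then $\gamma|\Pi x|-b\ge\gamma|\Pi x|/2\ge\alpha\tau|\Pi x|$ by (4). So $f(x)=f_0(x)$.

Otherwise, (4) gives
$$|f(x)-f_0(x)|\le\frac{2b\alpha\tau}{\gamma}\le\Delta:=\frac{8\epsilon\ell}{\kappa D}<\frac b4.$$
Let $\tilde f$ equal $f_0$ at typical points and $f$ elsewhere. This oracle has noise at most $\Delta$.

*Indistinguishability.* Fix the algorithm's coins and a matrix $W$ with $\|W\|\le3R$. Run the algorithm on $f_0$. Its queries and output are at most $Q+1$ points that do not depend on $\theta$. For each such point,
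$$\langle v,x\rangle=\Big\langle\theta,\frac{W^\top\Pi x}{3R}\Big\rangle.$$
By (F3), all of them are typical except with probability $2(Q+1)e^{-\ell}=0.1$.

In that case the run on $\tilde f$ is identical, and its output has $f\ge-\Delta>-b/4$. Under (3), the excess loss then exceeds $b/4=\epsilon/(96\kappa)$.

The instance is thus admissible and the algorithm fails with probability at least $0.9-e^{-j/2}-16/j-1/16>0.8$. Averaging gives a fixed admissible instance with this failure probability. $\square$

### D.3 Proof of Theorem 3.3

Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,d\}$, and set
$$f(x)=-2\epsilon m\,\min_{l\le m}x_{i_l}.$$
This is a maximum of $m$ linear functions, each with slope $2\epsilon m\le1$. At the average of the coordinate vectors indexed by $i_1,\dots,i_m$, its value is at most $-2\epsilon$.

Call $x\in K$ *typical* if $\min_lx_{i_l}\le e/d$. At a typical point,
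$$-\Delta\le f(x)\le0,\qquad\text{where }\Delta=2e\,\epsilon m/d<\epsilon.$$
Let $\tilde f$ equal $0$ at typical points and $f$ elsewhere.

Any fixed $x\in K$ has at most $d/e$ coordinates above $e/d$. It is therefore atypical with probability at most $e^{-m}\le1/(10(Q+1))$.

Fix the algorithm's coins and run it on the zero oracle. With probability at least $0.9$, all its queries and its output are typical. The run on $\tilde f$ is then identical, and the excess loss is at least $2\epsilon-\Delta>\epsilon$. Averaging over the coins gives a fixed choice of indices with this failure probability. $\square$
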